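# Sharp Confounding-Robust Deferral to Many Experts: A Computational Phase Transition at Γ = 3

Claude

*Autonomous unpublished manuscript*

## Abstract

A deferral system sends each case to an algorithm or to one of several human experts. Because experts act on unrecorded information, the system must be trained against every causal explanation of their logs that a sensitivity parameter $\Gamma$ allows. We determine when this can be done exactly and efficiently. If every expert has $\Gamma\le3$, the sharp worst-case regret has a closed form for any number of experts and treatments. For every $\Gamma>3$, it is NP-hard to find a deferral policy within $1/100$ of the optimum, even with binary outcomes and a correctly specified model. We also find the exact limit of efficient model checking. Logs that pass the closed-form check lie within an explicit distance $\eta(\Gamma)$ of logs generated by randomly assigned experts, and no valid polynomial-time check guarantees a smaller distance unless P = NP. At $\Gamma=\infty$ the distance is $1/e$, so Pearl's instrumental inequality is, in this sense, an optimal polynomial-time test of the instrumental variable model.

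## 1 Introduction

Decision policies are often learned from records of what people did, and those people usually knew more than the records show. Gao and Yin (2025) proposed to handle this by deferral. The risk of handing a case to a human is identified from the logs, while the risk of an algorithmic decision can be bounded with the marginal sensitivity model (MSM). Their personalized system gives each expert $h$ a separate parameter $\Gamma_h$. Their bounds are conservative, and they leave sharpness to future work.

Consider a hospital that assigns patients to physicians at random, given the chart. Each physician chooses among many drugs using bedside impressions that are never written down. Every physician's log is confounded, but all the logs describe the same population. An explanation that fits one physician may therefore be refuted by another. A sharp method must search only over explanations that fit all of them at once, and an explanation is a joint law of the potential outcomes of all the drugs.

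In this paper, we show that the difficulty of this search changes abruptly at $\Gamma=3$. Our contributions are the following.

- **A sharp solution for $\Gamma\le3$** (Theorem 1). The problem separates across treatments and is solved by sorting. This gives a learning objective with a finite-sample guarantee.
- **Hardness for every $\Gamma>3$** (Theorem 2). The optimal policy is NP-hard to approximate, with a gap that does not shrink as $\Gamma\downarrow3$. Unconditionally, the model has no polynomial-size linear programming description.
- **The exact approximation threshold** (Theorems 1 and 3). The best polynomial-time guarantee for checking the model is

$$
\eta(\Gamma)=\sup_{k\in\{1,2,\dots\}}\left\{\Big(1-a-\frac{1-2a}{k}\Big)^{k}-a\right\},\qquad a=\frac1{1+\Gamma}. \tag{1}
$$

This function vanishes exactly on $[1,3]$, and $\eta(\infty)=1/e$.

## 2 Related Work

Our problem connects deferral with instrumental variables, because a randomly assigned expert is an instrument.

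**Deferral and Sensitivity Analysis.** The MSM is due to Tan (2006), and Kallus and Zhou (2021) used it for policy learning. Sharp bounds for a single behavior policy were obtained by Dorn and Guo (2023), and sharp policy learning by Hess et al. (2025). Gao and Yin (2025) and Ghoummaid and Shalit (2024) add deferral. These methods do not exploit the requirement that different experts share one law of potential outcomes.

**Instrumental Variables.** The closest work is Olivas-Martinez and Tchetgen Tchetgen (2026). For a binary treatment, they obtain sharp bounds that combine an instrument with the MSM. They show that requiring a common joint law of the two potential outcomes changes nothing up to sensitivity 3, and can tighten the bounds above it. The two-treatment case of our sharpness statement, including the constant 3, is theirs. We prove it for any number of treatments and identify it as the boundary of efficient computation.

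Without a sensitivity model, Pearl (1995) gave a necessary inequality, which Bonet (2001) showed to be insufficient. Song et al. (2024) characterize the categorical model by exponentially many inequalities, which reappear in our Lemma 1. For a binary treatment, Kolesár, Montiel Olea and Roth (2026) give a linear program whose size is linear in the number of judges. Theorem 2 rules out an efficient counterpart for many treatments. We know of no earlier NP-hardness result for this model.

**Hardness of Approximation.** We build on the hardness of correlation polytopes (Pitowsky 1991; Fiorini et al. 2015). At $\Gamma=\infty$, our upper bound is the familiar calculation for independent rounding (Goemans and Williamson 1994). Theorem 3 adapts the partition method of Feige (1998) and the symmetrized coloring game of Feige et al. (2002). The MSM creates an additional obstacle: the outcomes must encode a proof while revealing little about the expert's choice.

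## 3 Sharp Confounding-Robust Deferral Policy

### 3.1 Problem Setup

We observe covariates $X$, an expert $H\in\{1,\dots,K\}$, a treatment $T\in\{0,\dots,m-1\}$ and a risk $Y=Y(T)$. Outcomes lie in a finite set $\mathcal Y\subset[0,1]$. Suppressing $x$, the *log* of expert $h$ and the nominal propensity are

$$
P_h(t,y)=P(T=t,Y=y\mid X=x,H=h),\qquad p_{ht}=\sum_yP_h(t,y).
$$

We use the personalized model of Gao and Yin (2025).

**Assumption 1 (Random Assignment).** Given $X$, the expert is drawn from $d_0(\cdot\mid X)>0$ independently of $\mathbf Y=(Y(0),\dots,Y(m-1))$.

**Assumption 2 (Marginal Sensitivity Model).** If $0<p_{ht}<1$, the odds of $P(T=t\mid X,H=h,Y(t))$ are within a factor $\Gamma_h$ of the odds of $p_{ht}$. The value $\Gamma_h=\infty$ imposes no restriction.

A router $\phi(\cdot\mid x)$ selects the algorithm $A$ or an expert. The algorithm follows a policy $\pi$, and consulting an expert costs $C(x)$. Let $\bar y_h(x)=\mathbb E[Y\mid x,h]$ and $\mu_t(x)=\mathbb E[Y(t)\mid x]$. For a baseline policy $\pi_c$, put $\Delta_t(x)=\phi(A\mid x)\pi(t\mid x)-\pi_c(t\mid x)$. The regret against the baseline is

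$$
R(\pi,\phi)=\mathbb E\Big[\sum_h\phi(h\mid X)(\bar y_h+C)+\sum_t\Delta_t\mu_t\Big].
$$

The *sharp worst-case regret* $R^*(\pi,\phi)$ is the supremum of $R$ over all laws that satisfy both assumptions and reproduce the observed distribution. Our goal is to minimize it.

### 3.2 Our Method: Pooling the Experts' Constraints

By Assumption 1, the law $q_t$ of $Y(t)$ given $x$ is the same for all experts. The true inverse propensity is $q_t(y)/P_h(t,y)$. Hence, for $p_{ht}>0$, Assumption 2 is equivalent to the *band*

$$
\underline w_{ht}P_h(t,y)\le q_t(y)\le\overline w_{ht}P_h(t,y), \tag{2}
$$

where $\underline w_{ht}=1+\Gamma_h^{-1}(p_{ht}^{-1}-1)$ and $\overline w_{ht}=1+\Gamma_h(p_{ht}^{-1}-1)$. The upper constraint is dropped when $\Gamma_h=\infty$.

Let $\underline q_t(y)$ be the largest lower bound over experts and $\overline q_t(y)$ the smallest upper bound, with defaults $0$ and $\infty$. Let $\mathcal B$ be the set of tuples $q=(q_t)$ of probability vectors between these envelopes. When $\mathcal B$ is nonempty, the largest mean of $q_t$ over it is

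$$
\overline\mu_t=\min_{\lambda\in[0,1]}\Big\{\lambda+\sum_y\big[(y-\lambda)_+\overline q_t(y)-(\lambda-y)_+\underline q_t(y)\big]\Big\}, \tag{3}
$$

with $0\cdot\infty=0$. Each $\lambda$ gives an upper bound. To attain it, start from $\underline q_t$, add the remaining mass to the largest outcomes first, and let $\lambda$ be the outcome at which the mass runs out. The smallest mean $\underline\mu_t$ is found symmetrically. Our objective is

$$
\overline R(\pi,\phi)=\mathbb E\Big[\sum_h\phi(h\mid X)(\bar y_h+C)+\sum_t\big((\Delta_t)_+\overline\mu_t-(-\Delta_t)_+\underline\mu_t\big)\Big]. \tag{4}
$$

Always $R^*\le\overline R$. Equality can fail because the marginals must come from one joint law $Q$ of $\mathbf Y$ that explains every log. Define the *defect*

$$
D_h(Q)=\min\ \Pr\big(Y\ne Y(T)\big),
$$

where the minimum is over couplings of $\mathbf Y\sim Q$ with $(T,Y)\sim P_h$.

Call $Q$ *compatible* with expert $h$ if its marginals satisfy (2) and $D_h(Q)=0$. The laws allowed by the model are exactly those compatible with every expert. They form a convex set. Their marginals form the sharp identified set $\mathcal S\subseteq\mathcal B$.

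**Lemma 1.**

$$
D_h(Q)=\max_{B_0,\dots,B_{m-1}\subseteq\mathcal Y}\Big\{Q\Big(\prod_tB_t\Big)-\sum_tP_h(t,B_t)\Big\}.
$$

All proofs are in Appendix A.

### 3.3 An Illustrative Example

Take two treatments, binary outcomes and $a=1/(1+\Gamma)$. Two experts each use both treatments equally often. Their observed failure rates under treatments $(0,1)$ are $(a,a)$ and $(a,1-a)$. Pooling the bands identifies $\mu_1=1/2$ and gives $\overline\mu_0=1/2$.

Lemma 1 also gives $Q(1,1)\le a$ from the first expert and $Q(1,0)\le a$ from the second. Thus $\mu_0\le2a$, which improves on the bands exactly when $\Gamma>3$.

This can change the decision. With $\Gamma=4$ and $C=1/4$, deferring to the first expert has risk $0.45$. The bands recommend deferral, although treatment 0 has risk at most $0.4$ under every compatible law.

### 3.4 Implementations

Suppose that the $\Gamma_h$ are finite, and that $d_0$ and the nominal propensities are known and positive. Given a threshold function $\lambda=\lambda(X,t)$ and an expert selector $\chi(X,t,Y)$, set

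$$
G_t^+=\lambda+\frac{\mathbb I\{T=t,\ H=\chi(X,t,Y)\}}{d_0(H\mid X)}\big[\overline w_{Ht}(Y-\lambda)_+-\underline w_{Ht}(\lambda-Y)_+\big].
$$

Define $G_t^-$ by exchanging $\overline w$ and $\underline w$, with its own threshold and selector. We minimize the sample mean $\hat L_n$ of

$$
L=\frac{\phi(H\mid X)}{d_0(H\mid X)}(Y+C(X))+\sum_t\big[(\Delta_t)_+G_t^+-(-\Delta_t)_+G_t^-\big]
$$

jointly over the policy, the router and the auxiliary functions. As with the quantiles in Dorn and Guo (2023), poor auxiliary functions loosen the bound without invalidating it.

## 4 Theoretical Analysis

**Sharpness and Improvement Guarantees.** Below the threshold, independent potential outcomes explain all the experts simultaneously.

**Theorem 1.** Let $q\in\mathcal B$ and $Q=q_0\otimes\cdots\otimes q_{m-1}$. For every expert,

$$
D_h(Q)\le\eta(\Gamma_h).
$$

Moreover, $D_h(Q)=0$ if

$$
\Gamma_h\le3\qquad\text{or}\qquad\max_tp_{ht}\le\frac1{(1+\Gamma_h)\log(1+\Gamma_h)}. \tag{5}
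$$

If (5) holds for every expert and context, then $\mathcal S=\mathcal B$ and $R^*=\overline R$, for all $m$ and $K$.

**Corollary 1.** In the setting of Section 3.4, let Assumptions 1 and 2 hold and let the sample be i.i.d. Suppose that the class of losses satisfies $|L|\le B$ and has expected absolute Rademacher complexity $\mathfrak R_n$. Put $\epsilon_n=2\mathfrak R_n+B\sqrt{2\log(1/\delta)/n}$. With probability at least $1-\delta$, uniformly over the class,

$$
R\le R^*\le\hat L_n+\epsilon_n .
$$

If also (5) holds throughout and the auxiliary class contains the optimal thresholds and selectors, then on the same event the empirical minimizer satisfies $R^*(\hat\pi,\hat\phi)\le\inf_{\Pi\times\Phi}R^*+2\epsilon_n$, where $\Pi$ and $\Phi$ are the policy and router classes.

**What Happens Above the Threshold.** In the remaining results there is one context and all experts share a fixed $\Gamma$. The input is the list of rational tables $P_h$, so there is no sampling error.

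**Theorem 2.** Fix any $\Gamma\in(3,\infty]$ and let $\mathcal Y=\{0,1\}$.

1. Given logs that satisfy the model, it is NP-hard to distinguish the case where the identified set of $\mu_0$ is $\{9/20\}$ from the case where it contains $[9/20,1/2]$.
2. Given such logs, a cost and a baseline, it is NP-hard to find $(\pi,\phi)$ with $R^*(\pi,\phi)\le\min R^*+1/100$.
3. For infinitely many $m$, there are nominal propensities with $K=O(m^2)$ such that the logs satisfying the model form a polytope requiring $2^{\Omega(m)}$ linear inequalities, even with auxiliary variables. The implied constant depends on $\Gamma$.

By part 1, unless P = NP, no polynomial-time method returns a valid interval whose length is always within a finite factor of the sharp length. In contrast, for $\Gamma\le3$, Theorem 1 gives the exact interval and describes the polytope with $O(Km)$ inequalities.

**How Much Can Be Checked Efficiently.** Define

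$$
\operatorname{dist}(P)=\min_Q\max_hD_h(Q).
$$

This equals the smallest value of $\max_h\mathrm{TV}(P_h,P'_h)$ over logs $P'$ generated under Assumption 1. One direction takes $P'_h$ to be the law of $(T,Y(T))$, and the other uses a maximal coupling. By Theorem 1, the check "$\mathcal B\ne\emptyset$" accepts all logs that satisfy the model, and accepts only logs with $\operatorname{dist}(P)\le\eta(\Gamma)$. This guarantee is optimal.

**Theorem 3.** Fix $\Gamma\in(3,\infty]$ and $0<\varepsilon<\eta(\Gamma)$. There is a finite outcome set for which, given logs with $\mathcal B\neq\emptyset$, it is NP-hard to distinguish these cases:

- the logs satisfy Assumptions 1 and 2;
- $\operatorname{dist}(P)\ge\eta(\Gamma)-\varepsilon$.

This has a consequence for calibration. Any proposed $\Gamma\le3$ can be checked exactly against the logs. Yet it is NP-hard to tell whether $\Gamma=3.001$ explains them or no value of $\Gamma$ does.

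At $\Gamma=\infty$, the condition $\mathcal B\neq\emptyset$ is Pearl's instrumental inequality,

$$
\max_t\sum_y\max_hP_h(t,y)\le1 .
$$

**Corollary 2.** Every distribution satisfying Pearl's inequality is within distance $1/e$ of the instrumental variable model. Unless P = NP, no polynomial-time test that accepts the whole model guarantees a smaller constant over all finite alphabets.

**The Form of the Sensitivity Model.** Assumption 2 conditions on $Y(t)$. A stricter version imposes the odds bound given a confounder $U$ that contains all the potential outcomes. Our bounds remain valid for that version, but the tractable range disappears.

**Proposition 1.** For every rational $\Gamma>1$, deciding whether binary-outcome logs satisfy the stricter model is NP-hard.

## 5 Conclusion and Future Work

Sharp personalized deferral has a closed-form objective up to $\Gamma=3$ and is hard to approximate immediately above it. For checking the model, the same bands give the best polynomial-time guarantee at every $\Gamma$.

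The hardness results concern worst-case logs with many treatments and experts. For fixed $m$, the couplings give a linear program of polynomial size. It remains open to find the best additive approximation of $R^*$ above the threshold, and the analogue of $\eta$ for a fixed small outcome set.

# Supplementary Materials

## A Proofs

### Proof of Lemma 1

Form a network with an arc of capacity $P_h(t,y)$ from the source to each record $(t,y)$. Join that record, with infinite capacity, to every vector $\mathbf y$ with $y_t=y$. Join each $\mathbf y$ to the sink with capacity $Q(\mathbf y)$.

A flow is a partial coupling on which $Y=Y(T)$, and every partial coupling extends to a full one. So the maximum flow is $1-D_h(Q)$.

Consider a finite cut that puts exactly the records with $y\notin B_t$ on the source side. It must also put there every vector outside $\prod_tB_t$. Its least possible capacity is $\sum_tP_h(t,B_t)+1-Q(\prod_tB_t)$. The max-flow min-cut theorem completes the proof. ∎

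### Proof of Theorem 1

Fix an expert, drop the index $h$, and fix sets $B_t$. Treatments with $p_t=0$ can be discarded, since $q_t(B_t)\le1$. Put $\beta_t=P(t,B_t)/p_t$.

**Finite $\Gamma$.** Apply the upper bound in (2) to $B_t$ and the lower bound to its complement. This gives

$$
q_t(B_t)\le p_t\beta_t+(1-p_t)f(\beta_t),\qquad f(\beta)=\min\Big\{\Gamma\beta,\ 1-\frac{1-\beta}\Gamma\Big\}.
$$

The function $f$ is affine on $[0,a]$ and on $[a,1]$, with $f(0)=0$, $f(a)=1-a$ and $f(1)=1$. By Lemma 1, it suffices to bound

$$
F(\beta)=\prod_t\big[p_t\beta_t+(1-p_t)f(\beta_t)\big]-\sum_tp_t\beta_t .
$$

In each coordinate, $F$ is affine on the same two intervals. It therefore has a maximizer with every $\beta_t\in\{0,a,1\}$.

If some $\beta_t=0$, or if all $\beta_t=1$, then $F\le0$. Otherwise let $I=\{t:\beta_t=a\}$, $k=|I|$ and $s=\sum_{t\in I}p_t$. The arithmetic-geometric mean inequality gives

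$$
\begin{aligned}
F&=\prod_{t\in I}\big[1-a-(1-2a)p_t\big]-1+(1-a)s\\
&\le\Big(1-a-\frac{(1-2a)s}k\Big)^k-1+(1-a)s .
\end{aligned}\tag{6}
$$

The last expression is convex in $s\in[0,1]$. It is nonpositive at $s=0$ and equals the $k$th term of (1) at $s=1$. The first term of (1) is zero, so $F\le\eta(\Gamma)$ in every case.

**Infinite $\Gamma$.** Let $s=\sum_tP(t,B_t^c)\le1$. Since $q_t(B_t)\le1-P(t,B_t^c)$, the expression in Lemma 1 is at most $e^{-s}-(1-s)\le1/e=\eta(\infty)$.

**The threshold.** For $k\ge2$, the base in (1) equals $\frac12+(1-2a)(\frac12-\frac1k)$. So the $k$th term is decreasing in $a$. To cover $\Gamma\le3$, it suffices to check $a=1/4$, that is,

$$
\Big(\frac34-\frac1{2k}\Big)^k\le\frac14 .
$$

For $k=2,3,4$, the left side is $1/4$, $343/1728$ and $625/4096$. For $k\ge5$, it is at most $(3/4)^5<1/4$. Thus $\eta=0$ on $[1,3]$. For $\Gamma>3$, the term $k=2$ equals $1/4-a>0$.

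**Small propensities.** The second condition in (5) says $p_t\log(1/a)\le a$. Hence $1-a\le1-p_t\log(1/a)\le a^{p_t}$. The product in (6) is then at most $a^s$, and $a^s\le1-(1-a)s$ by convexity. So $F\le0$.

**Sharpness.** Under (5), the product of any $q\in\mathcal B$ is compatible with every expert, so $\mathcal S=\mathcal B$. At each $x$, choose $q_t$ attaining $\overline\mu_t$ if $\Delta_t\ge0$ and $\underline\mu_t$ otherwise. These marginals and the couplings solve finite linear programs, so lexicographic tie-breaking makes them measurable in $x$. The resulting law attains (4). ∎

### Proof of Corollary 1

The conditional mean of $G_t^+$ given $X$ is the expression minimized in (3), with each envelope replaced by the band of expert $\chi(X,t,y)$. It is therefore at least $\overline\mu_t$, with equality for the optimal $(\lambda,\chi)$. Symmetrically, $\mathbb E[G_t^-\mid X]\le\underline\mu_t$, with equality at the optimum.

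Thus $R\le R^*\le\overline R\le\mathbb EL$. Symmetrization and McDiarmid's inequality give $\sup|\hat L_n-\mathbb EL|\le\epsilon_n$ with probability at least $1-\delta$. For the second claim, compare the empirical minimizer with any $(\pi,\phi)$ equipped with the optimal auxiliary functions. For that choice $\mathbb EL=\overline R=R^*$. ∎

### Proof of Theorem 2

The first lemma lets experts prescribe weak dependence between two potential outcomes. The second amplifies it into exact logical constraints.

**Lemma 2.** Let $\Gamma>3$. For every law $\nu$ on $\{0,1\}^2$ close enough to uniform, and any treatments $s\ne t$, there are four experts such that $Q$ is compatible with all four if and only if $(Y(s),Y(t))\sim\nu$. Their logs are affine in $\nu$.

*Proof.* For each cell $(i,j)$, create an expert who uses $s$ and $t$ with probability $1/2$ each. Under $s$, the recorded outcome is $i$ with probability $\nu(i,j)$. Under $t$, it is $j$ with the same probability.

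If $Q$ is compatible, Lemma 1 gives $Q(Y(s)=i,Y(t)=j)\le\nu(i,j)$. Both sides sum to one over the cells, so equality holds.

Conversely, suppose that the pair has law $\nu$, and consider one of the experts. In Lemma 1, we may take the sets of unused treatments to be full. The inequality for the cell $(i,j)$ holds with equality. At uniform $\nu$:

- the ratios $q/P_h$ are $4$ and $4/3$, strictly inside $[1+1/\Gamma,1+\Gamma]$;
- the other three cells have mass $1/4$, strictly below their bounds $1/2$, $1/2$ and $3/4$.

These strict inequalities persist near the uniform law. Inequalities involving an empty set are trivial. Those with $B_s$ or $B_t$ full follow from $q\ge P_h$, which is implied by the band. ∎

An *event system* prescribes the probabilities of events $A_1,\dots,A_N$ and the joint laws of some pairs of them, consistently with those probabilities.

**Lemma 3.** Fix $\Gamma>3$. An event system can be converted in polynomial time into logs with $r$ treatments per event, where $r\geq7$ depends only on $\Gamma$, so that the following hold.

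- Every compatible $Q$ induces events realizing the system, and every realization is induced by a compatible $Q$.
- For an event $A_v$ of probability $1/2$, we can add treatments whose outcomes are forced to equal $\mathbb I(A_v)$ almost surely.
- Every treatment has an identified mean, equal to $1/2+(2\Pr(A_v)-1)/(2r)$ for its event $A_v$.

*Proof.* Let $z_v$ and $z_{vw}$ be the prescribed first and mixed moments of the signs $2\mathbb I(A_v)-1$. Take $r$ odd. Give each event a block of $r$ treatments, and write $\sigma_{v,1},\dots,\sigma_{v,r}\in\{\pm1\}$ for their outcomes, recoded as $2Y-1$. Use Lemma 2 to prescribe the pair laws with moments

$$
\mathbb E\sigma_{v,i}=\frac{z_v}r,\qquad
\mathbb E\sigma_{v,i}\sigma_{v,j}=-\frac1r\ \ (i\ne j),\qquad
\mathbb E\sigma_{v,i}\sigma_{w,j}=\frac{z_{vw}}{r^2},
$$

the last only for prescribed pairs $(v,w)$. Every cell probability is within $3/(4r)$ of $1/4$, so Lemma 2 applies when $r$ is large.

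Under a compatible $Q$, the sum $Z_v=\sum_i\sigma_{v,i}$ is an odd integer with $\mathbb EZ_v^2=r-(r-1)=1$. Hence $Z_v=\pm1$ almost surely. Also $\mathbb EZ_v=z_v$ and $\mathbb EZ_vZ_w=z_{vw}$. So the events $\{Z_v=1\}$ realize the system.

Conversely, given a realization with signs $Z_v$, fill the blocks independently and uniformly subject to having sums $Z_v$. Symmetry within each block gives the displayed moments.

Finally, let $z_v=0$. Add a treatment with sign $\tau$, and prescribe $\mathbb E\tau=0$ and $\mathbb E\tau\sigma_{v,i}=1/r$ for all $i$. This forces $\mathbb E\tau Z_v=1$, so $\tau=Z_v$. Conversely, setting $\tau=Z_v$ in the construction above satisfies these constraints. ∎

**Step 1: Two events that encode satisfiability.** Given a 3-CNF formula $\varphi$, introduce a new variable $\zeta$. Rewrite $\neg\zeta\vee\varphi$ in 3-CNF by adding $\neg\zeta$ to each clause and splitting the clauses with auxiliary variables. The result is always satisfiable with $\zeta$ false. It is satisfiable with $\zeta$ true exactly when $\varphi$ is satisfiable.

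Apply the standard reduction to 3-coloring (Garey, Johnson and Stockmeyer 1976). The graph has a triangle $(\mathsf T,\mathsf F,\mathsf N)$, and each variable and its negation form a triangle with $\mathsf N$. The truth assignments that extend to proper colorings are exactly the satisfying ones.

Create an event $A_{v,c}$ of probability $1/3$ for each vertex $v$ and color $c\in\{1,2,3\}$. Require the three events of each vertex to be disjoint. Require $A_{v,c}$ and $A_{w,c}$ to be disjoint for each edge $vw$. Every realization then defines a proper coloring almost surely.

For the ordered edge $(v,w)=(\zeta,\neg\zeta)$, add an event $O$ of probability $1/2$. Require it to contain $A_{v,1}$ and $A_{w,3}$, and to be disjoint from $A_{v,3}$ and $A_{w,1}$. Then $O$ is the event that $v$ has a smaller color than $w$. Define $O'$ in the same way for $(\mathsf T,\mathsf F)$.

Uniformly permuting the colors of any proper coloring realizes the whole system. Where $\zeta$ is true, $O$ and $O'$ agree. Where it is false, they are complementary.

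Apply Lemma 3, adding two treatments with outcome $\mathbb I(O)$ and two with outcome $\mathbb I(O')$. We call these treatments copies.

**Step 2: The target treatment.** Add a new treatment 0. For each $E\in\{O,O'\}$ and $\beta\in\{1/4,13/20\}$, add an expert who uses:

- treatment 0 with probability $1/2$ and failure rate $\beta$;
- each of the two copies of $E$ with probability $1/4$ and failure rate $1/5$.

If $\mu_0\in[9/20,1/2]$, these experts satisfy the bands even at $\Gamma=3$. For the copies, the ratios $q/P_h$ are $10$ and $5/2$, which lie in $[2,10]$. For treatment 0, they are $2\mu_0/\beta$ and $2(1-\mu_0)/(1-\beta)$, which lie in $[4/3,4]$.

The two copies have equal outcomes, so in Lemma 1 we may replace their sets by the intersection. Empty and full sets are handled as in Lemma 2. The inequalities for cells within $E^c$ hold because their bounds are at least $1/8+2/5>1/2$. The remaining two are

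$$
Q(Y(0)=1,E)\le\frac\beta2+\frac1{10},\qquad Q(Y(0)=0,E)\le\frac{1-\beta}2+\frac1{10}.
$$

Together they say $|Q(Y(0)=1\mid E)-\beta|\le1/5$. The four new experts therefore require

$$
Q(Y(0)=1\mid O)=Q(Y(0)=1\mid O')=\frac9{20}. \tag{7}
$$

Conversely, (7) and $\mu_0\in[9/20,1/2]$ imply compatibility with these experts.

**Step 3: Part 1.** Take a coloring with $\zeta$ false, and let $Y(0)$ be an independent Bernoulli$(9/20)$ variable. This gives a compatible law, so the logs always satisfy the model.

If $\varphi$ is unsatisfiable, then $O'=O^c$ under every compatible law. Equation (7) forces $\mu_0=9/20$.

If $\varphi$ is satisfiable, take a coloring with $\zeta$ true, so that $O'=O$. Give $Y(0)$ mean $9/20$ on $O$ and $11/20$ on $O^c$. This law is compatible and has $\mu_0=1/2$. Convexity gives the whole interval.

**Step 4: Part 2.** Every treatment other than 0 has an identified mean of at least $1/2-1/(6r)\ge19/40$. Set $C=19/40-\min_h\bar y_h$. This is positive because one expert has $\bar y_h=9/40$. Let the baseline always use one fixed copy, so that $R^*$ is the worst-case risk minus $1/2$.

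Let $g$ be the probability that a rule uses the algorithm and gives treatment 0.

- If $\varphi$ is unsatisfiable, the optimal worst-case risk is $18/40$. The rule's is at least $18/40+(1-g)/40$.
- If $\varphi$ is satisfiable, the optimal worst-case risk is $19/40$. The rule's is at least $19/40+g/40$.

A rule within $1/100$ of the optimum has $g\ge0.6$ in the first case and $g\le0.4$ in the second. It therefore decides satisfiability.

**Step 5: Part 3.** With the propensities fixed, compatibility is a linear system in the logs and the couplings. Its projection onto the logs is a polytope.

Apply Lemma 3 with $N$ events, all $z_v=0$ and all pairs prescribed. Then $m=rN$ and $K=O(m^2)$, and the logs are an injective affine function of $(z_{vw})$. They satisfy the model exactly when $(z_{vw})$ is the array of mixed moments of some random signs, since a global random sign makes all means zero.

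An affine section of the polytope is therefore isomorphic to the cut polytope on $N$ vertices. Every linear extended formulation of the cut polytope has $2^{\Omega(N)}$ inequalities (Fiorini et al. 2015). Taking a section adds only equations, so the same lower bound holds here. ∎

### Proof of Theorem 3

Choose $k\ge2$ so that $\rho=1-a-(1-2a)/k$ satisfies $\rho^k-a>\eta(\Gamma)-\varepsilon/2$. If $a$ is irrational, increase it slightly to a rational value that preserves this inequality. This only strengthens Assumption 2.

**Step 1: A hard game with known answer marginals.** There is $\delta_0>0$ such that it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a $\delta_0$ fraction of edges monochromatic (Petrank 1994).

Consider the following game. One prover receives a random edge and assigns distinct colors to its endpoints. The other receives a random endpoint and colors it. They win if they agree on that endpoint. The value is 1 in the first case and at most $1-\delta_0/2$ in the second. By the parallel repetition theorem (Raz 1998), for any $\delta>0$, a constant number of repetitions reduces the second value to at most $\delta$.

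In the repeated game, write $(u,v)$ for the questions and $\Lambda_1,\Lambda_2$ for the answer sets. Let $\mathrm{pr}_{uv}:\Lambda_1\to\Lambda_2$ map each first answer to the second answer that wins with it.

If the graph is colorable, permute a proper coloring uniformly and independently in each repetition. This gives random strategies $\ell(u)$ and $z(v)$ such that

$$
\mathrm{pr}_{uv}(\ell(u))=z(v)\ \text{ for all question pairs},\qquad \ell(u)\text{ is uniform on }\Lambda_1\text{ for each }u. \tag{8}
$$

**Step 2: The logs.** Let $J$ be uniform on $\{1,\dots,k\}$. Given $J$, draw independent bits with $\xi_J\sim\mathrm{Bernoulli}(a)$ and $\xi_i\sim\mathrm{Bernoulli}(1-a)$ for $i\ne J$. Each $\xi_i$ has mean $\rho$. The function $\kappa(b)=\Pr(J=i\mid\xi_i=b)$ satisfies

$$
\kappa(1)=\frac a{k\rho},\qquad\kappa(0)=\frac{1-a}{k(1-\rho)}.
$$

Their odds are $a/(1-a)$ and $(1-a)/a$ times the odds of $1/k$.

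The treatments are the pairs $(u,i)$ with $1\le i\le k$. For a constant $M$ chosen below, the outcomes are pairs $y=(\ell,s)\in\Lambda_1\times\{0,1\}^M$, identified with distinct numbers in $[0,1]$. Let $q$ be the law under which $\ell$ is uniform and the bits of $s$ are independent Bernoulli$(\rho)$ variables, independent of $\ell$.

Create an expert $h=(v,u_1,\dots,u_k,\psi)$ whenever each $(u_i,v)$ is a question pair and $\psi$ is a function from $\Lambda_2$ to $\{1,\dots,M\}$. Put

$$
b_i(\ell,s)=s_{\psi(\mathrm{pr}_{u_iv}(\ell))},\qquad
P_h\big((u_i,i),y\big)=q(y)\,\kappa(b_i(y)).
$$

This expert uses no other treatment. Under $q$, the bit $b_i$ has mean $\rho$. So each of the $k$ treatments has propensity $1/k$, of which mass $a/k$ lies on $\{b_i=1\}$.

By the odds computed above, giving every treatment the marginal $q$ satisfies all the bands. Thus $\mathcal B\neq\emptyset$. The construction has polynomial size, because $k$, $M$ and the number of repetitions are constants.

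**Step 3: Colorable graphs give logs that satisfy the model.** Draw strategies as in (8). Independently, draw $M$ independent copies $(J^j,\xi^j)$ of $(J,\xi)$. Define

$$
Y(u,i)=\big(\ell(u),(\xi_i^1,\dots,\xi_i^M)\big).
$$

Each potential outcome has law $q$. Expert $h$ computes $j=\psi(z(v))$ and gives treatment $(u_i,i)$ with $i=J^j$.

By (8), the outcome $Y(u_i,i)$ determines $j$. By independence, its only information about $J^j$ is the bit $\xi_i^j=b_i(Y(u_i,i))$. Therefore

$$
\Pr\big(T=(u_i,i)\mid Y(u_i,i)=y\big)=\kappa(b_i(y)).
$$

One joint law thus reproduces every log and satisfies Assumption 2.

**Step 4: In the other case, every joint law has a large defect.** Take $\delta<\min(\rho,k^{-2})$. Call a string *sparse* if its fraction of ones is less than $\rho-\delta$. For expert $h$, define

$$
B^h_{(u_i,i)}=\{(\ell,s):b_i(\ell,s)=1\text{ or }s\text{ is sparse}\},
$$

and let $B_t^h=\mathcal Y$ for the other treatments. Since $\kappa\le1$, Chebyshev's inequality gives

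$$
\sum_tP_h(t,B_t^h)\le a+\frac k{4M\delta^2}. \tag{9}
$$

Fix any vector $\mathbf y$ of potential outcomes, with entries $(\ell_i(u),s_i(u))$. Draw an expert as follows. Draw $v$ as in the game, draw $u_1,\dots,u_k$ independently given $v$, and draw $\psi$ uniformly. Let $z_i=\mathrm{pr}_{u_iv}(\ell_i(u_i))$.

For $i\neq i'$, we have $\Pr(z_i=z_{i'})\le\delta$. Indeed, this is the winning probability when the first prover uses $\ell_i$ and the second privately samples $u_{i'}$ given $v$ and answers $z_{i'}$. Hence the $z_i$ are all distinct with probability at least $1-k^2\delta$.

Given questions for which they are distinct, the indices $\psi(z_i)$ are independent and uniform. Entry $(u_i,i)$ of $\mathbf y$ lies in its set with probability one if its string is sparse, and with probability at least $\rho-\delta$ otherwise. Thus

$$
\Pr_h\Big(\mathbf y\in\prod_tB_t^h\Big)\ge(1-k^2\delta)(\rho-\delta)^k .
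$$

Average over $\mathbf y\sim Q$, for an arbitrary $Q$. Lemma 1 and (9) give

$$
\max_hD_h(Q)\ge(1-k^2\delta)(\rho-\delta)^k-a-\frac k{4M\delta^2}.
$$

Choosing $\delta$ small and then $M$ large makes the right side at least $\eta(\Gamma)-\varepsilon$. ∎

Corollary 2 is the case $\Gamma=\infty$ of Theorems 1 and 3.

### Proof of Proposition 1

It is NP-hard to decide whether given rationals $\theta_{st}\in[0,1]$ are the disagreement probabilities of some random signs (Pitowsky 1991, in its equivalent cut polytope form). As before, the signs may be taken to have mean zero.

Write $\sigma_t=2Y(t)-1$. Force $\mathbb E\sigma_t=0$ with an expert who always uses $t$ and has failure rate $1/2$. For each pair $s,t$, add an expert who uses both equally often and records mean sign $b=(1-2a)\theta_{st}$ under each.

Let $g=2\Pr(T=s\mid U)-1$. The stricter model explains this expert exactly when some $g$ satisfies

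$$
|g|\le1-2a,\qquad\mathbb Eg=0,\qquad\mathbb Eg\sigma_s=b=-\mathbb Eg\sigma_t .
$$

Put $d=\Pr(\sigma_s\ne\sigma_t)$. These conditions imply $2b=\mathbb Eg(\sigma_s-\sigma_t)\le2(1-2a)d$, so $d\ge\theta_{st}$. Conversely, if $d\ge\theta_{st}$, they are satisfied by $g=b(\sigma_s-\sigma_t)/(2d)$, or by $g=0$ when $d=0$.

A second expert, constructed with $-\sigma_t$ in place of $\sigma_t$ and $1-\theta_{st}$ in place of $\theta_{st}$, imposes exactly $d\le\theta_{st}$. The logs therefore satisfy the stricter model if and only if the $\theta_{st}$ are realizable. ∎
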